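\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\dfn}{\triangleq}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Gram}{Gram}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\HI}{\mathrm{HI}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Multiple-Opportunity Gaussian Filtering via Altruism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $k$ agents filters a Gaussian signal from shared measurements and is charged only the cumulative squared error of its best member. We study the total cost that the team can save, relative to the Kalman filter, as the horizon tends to infinity. The filter is assumed to be in steady state with a bounded error spectrum. Let $\lambda$ be the peak of that spectrum, and let $\beta$ be the fraction of the peak that later measurements reveal. If $\beta=1$, as in prediction at any lead time, the optimal saving is exactly $2\lambda\log k$ for every $k\ge2$. This value is reached only when $\beta=1$, and affine filters cannot approach it. For $\beta=1$ we also find the exact saving when one agent must remain the Kalman filter. If $\beta<1$, the optimal saving is $\lambda[2\log k-\log\log k-\log(4\pi(1-\beta))+2\gamma]+o(1)$ as $k\to\infty$, where $\gamma$ is Euler's constant. When the error and its revealed part share a spectral peak, the two-agent problems reduce exactly to optimal stopping of a scalar Brownian motion. The results carry over to teams of linear-quadratic-Gaussian controllers.
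\end{abstract}

\section{Introduction}\label{sec:intro}
A mission assigned to several redundant agents often succeeds as soon as one of them does. Agents that share their information then gain nothing by all reporting the same optimal estimate, and they do better by spreading out. Stein and Oshman~\cite{SO} made this precise for two agents estimating a static parameter. They considered a heterarchical team, in which both agents are free, and a hierarchical team, in which one agent reports the conditional mean. For a Gaussian posterior whose covariance has largest eigenvalue $\lambda_1$, the two teams save $(2/\pi)\lambda_1$ and approximately $0.405\lambda_1$, respectively. They do so by adding predetermined offsets to the conditional mean.

The tracking and guidance problems that motivate this formulation are dynamic. Consider $k$ trackers that follow one target from a common stream of measurements, and suppose that only the best of the $k$ tracks will count. The static solution suggests running a Kalman filter and perturbing its output along the leading principal components of its error trajectory. The trackers, however, have a further resource. New measurements say something about old errors, and hence about which tracker is ahead. A lone filter has no use for this information. A team can use it to let the leader return to the Kalman estimate while the others take the risks.

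This paper determines what that resource is worth. We work with Gaussian models in steady state with a bounded error spectrum, and we let the horizon grow while the team size is fixed. As in~\cite{SO}, where the saving does not grow with the dimension, the quantity of interest is a finite total saving and not a saving per time step. It is governed by the peak $\lambda$ of the error spectrum and by the fraction $\beta$ of that peak which smoothing removes. The contributions are as follows.
\begin{enumerate}
\item For every $k\ge2$, the heterarchical saving is at most $2\lambda\log k$, with equality if and only if $\beta=1$ (Theorem~\ref{th:HT}). In that case the constant $2/\pi$ is replaced by $2\log2$. We construct teams that approach the bound and show that affine teams cannot.
\item For $\beta=1$, the hierarchical saving is $2\lambda/\ee$ for two agents, $4\lambda/\ee$ for three, and $2\lambda\log(k-1)$ for $k\ge4$ (Theorem~\ref{th:HI}).
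\item For every model with $\beta<1$, we determine both savings up to an additive error that vanishes as $k\to\infty$ (Theorem~\ref{th:large}). In this limit, adapting the offsets to the measurements is worth exactly $\lambda\log\frac1{1-\beta}$.
\item If the error and its revealed part share a spectral peak, the saving of a team of any size is $\lambda$ times a universal function of $k$ and $\beta$ (Theorem~\ref{th:reduction}). For two agents this function is the value of a scalar stopping problem (Theorem~\ref{th:two}). This covers the scalar Kalman filter.
\end{enumerate}

Section~\ref{sec:problem} states the problem and reviews related work. Section~\ref{sec:derivation} reduces it to a white-noise problem and settles the case $\beta=1$. Section~\ref{sec:partial} treats partially revealed errors, Section~\ref{sec:cost} gives applications to tracking and control, and Section~\ref{sec:conclusions} concludes. The two longer proofs are in the appendices.

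\section{Problem Formulation}\label{sec:problem}
Let the signal $\theta_t$ and the measurements $z_t$, $t\ge1$, be jointly Gaussian finite-dimensional vectors. Let $\nu_t\in\R^m$, $m\ge1$, be the normalized innovations. These are independent standard Gaussian vectors with
$\F_t\dfn\sigma(z_1,\dots,z_t)=\sigma(\nu_1,\dots,\nu_t)$.
We call $\E(\theta_t\mid\F_t)$ the Kalman estimate and denote its error by $e_t\dfn\theta_t-\E(\theta_t\mid\F_t)$. The following assumption is in force throughout, and it is all that we use about the model.

\begin{assumption}[Steady state]\label{as}
The process $(e_t,\nu_t)$ extends to a centered stationary Gaussian process on $\mathbb Z$, in which the $\nu_t$ are independent and standard, and $e_t$ is independent of $(\nu_s)_{s\le t}$. The error has a spectral density $\Psi(\omega)$, normalized so that standard white noise has density $I$, and
\[
0<\lambda\dfn\operatorname*{ess\,sup}_\omega\lambda_{\max}(\Psi(\omega))<\infty .
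\]
\end{assumption}

The assumption holds for a stable Kalman filter with nonzero error that is started in steady state, even if the signal itself is not stationary.

A \emph{team} consists of square-integrable, $\F_t$-measurable estimates $\hat\theta^{(i)}_t$, $1\le i\le k$, $1\le t\le N$. Its cost is
\begin{equation}
J\dfn\E\min_{1\le i\le k}\sum_{t=1}^N\norm{\hat\theta_t^{(i)}-\theta_t}^2 .
\end{equation}
Write $\hat\theta^{(i)}_t=\E(\theta_t\mid\F_t)+d^i_t$, and regard the \emph{offset} $d^i$ as a sequence that vanishes outside $[1,N]$. Inner products and norms of sequences are summed over time. The team's \emph{saving} is
\begin{equation}\label{eq:saving}
N\E\norm{e_1}^2-J=2\E\max_iX_i,\qquad X_i\dfn\ip{d^i}{e}-\tfrac12\norm{d^i}^2 .
\end{equation}
We call $X_i$ the \emph{score} of agent $i$. Offsets can be extended by zero, so the optimal saving is nondecreasing in $N$. Its limit as $N\to\infty$ is denoted by
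\begin{itemize}
\item $G_k^{\HT}$, for heterarchical teams, which are unconstrained;
\item $G_k^{\HI}$, for hierarchical teams, which have $d^1=0$;
\item $G_k^{\OL}$, for open-loop teams, whose offsets are deterministic.
\end{itemize}
Applying~\cite{SO} to the vector $(e_1,\dots,e_N)$ gives $G_2^{\OL}=2\lambda/\pi$.

Projecting the error on the innovations yields
\begin{equation}\label{eq:split}
e_t=\sum_{j\ge1}L_j\nu_{t+j}+\eta_t,\qquad L_j\dfn\E e_0\nu_j^T .
\end{equation}
The sum is the part of the error that is eventually revealed. The process $\eta$ is the smoothing error, and it is independent of $\nu$. Let $\Omega$ and $S$ be the spectral densities of these two parts, so that $\Psi=\Omega+S$. The same letters denote the corresponding covariance operators on real square-summable sequences. In particular, $\norm\Psi=\lambda$.

\begin{defi}[Revealed fraction]\label{def:beta}
Let
\begin{equation}
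\beta\dfn\frac1\lambda\lim_{\epsilon\downarrow0}\,\sup\bigl\{\ip q{\Omega q}:\ \norm q=1,\ \ip q{\Psi q}\ge\lambda-\epsilon\bigr\},
\qquad \beta^+\dfn\frac{\norm\Omega}{\lambda}.
\end{equation}
The model has a \emph{common peak} if $\beta=\beta^+$.
\end{defi}
We have $0\le\beta\le\beta^+\le1$. Since $\Omega\preceq\Psi$, the equality $\beta^+=1$ implies $\beta=1$.

\begin{remark}
For continuous spectra, Parseval's identity shows that $\beta$ is the largest value of $1-v^*S(\omega)v/\lambda$ over frequencies $\omega$ and unit vectors $v$ with $v^*\Psi(\omega)v=\lambda$. Thus $1-\beta$ is the ratio of smoothing error to filtering error at the peak. If the signal is eventually measured exactly, then $S=0$ and $\beta=1$. Examples are prediction of the measurements at any lead time, and tracking in which the true signal is reported after any fixed delay.
\end{remark}

The static problem is that of quantizing the posterior, and its two-point Gaussian solution goes back to Flury~\cite{Flury}. Recent work treats three points for the standard Gaussian~\cite{GL}, and asymptotics and lower bounds for longer lists~\cite{ZGSR,Merhav}. In these works all measurements are taken before any estimate is issued.

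Selecting the best of many causal predictors is the competitive prediction problem of Weissman and Merhav~\cite{WM}, also known as source coding with feed-forward or with delayed side information~\cite{VP,SP}. That theory concerns exponentially large teams and determines the cost up to $o(N)$, which does not resolve the saving of a fixed team.

Several ideas used below are known in other settings. For white errors, the upper bound $2\lambda\log k$ is the usual finite-class bound in prediction with expert advice, where first-order tightness for large $k$ is also classical~\cite{HKW,RS}. Our white-noise team uses the posterior dynamics of a static Wonham filter~\cite{Wonham}. It rests on the identity between entropy and the energy of a conditional drift, due to F\"ollmer (see~\cite{Lehec}) and familiar from insider trading~\cite{AIS}. The case $\beta=1$ also has a channel-coding analogue: with feedback, the minimum energy per bit is achievable for a finite number of bits~\cite{PPV}.

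\section{Estimator Derivation}\label{sec:derivation}
Scaling $e$ and the offsets by a common factor scales the saving by its square. We therefore take $\lambda=1$ in all proofs of this section, of Section~\ref{sec:partial}, and of the appendices.

\subsection{Preliminary Calculations}
For a sequence $q$, let $(Tq)_s\dfn\sum_{j\ge1}L_j^Tq_{s-j}$, so that $\Omega=T^*T$. For an offset $d$, let $f$ be the restriction of $Td$ to the times $1,\dots,N$. Note that $f_s$ is $\F_{s-1}$-measurable. With $\lambda=1$, define
\begin{equation}\label{eq:defs}
\mu\dfn\ip f\nu-\tfrac12\norm d^2,\qquad
\sigma^2\dfn\ip d{\Psi d}-\norm f^2,\qquad
\chi\dfn\ip d{(I-\Psi)d}.
\end{equation}
The quantity $\chi\ge0$ measures the offset energy spent away from the peak. Since $\norm f^2\le\ip d{\Omega d}$,
\begin{equation}\label{eq:energy}
\norm d^2=\norm f^2+\sigma^2+\chi,\qquad
\sigma^2\ge\ip d{Sd},\qquad
\sigma^2+\chi\ge(1-\beta^+)\norm d^2 .
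\end{equation}

\begin{lemma}\label{lem:basic}
Let $\lambda=1$. Given $\F_N$, the scores of a team are jointly Gaussian, with means $\mu_i$ and covariances $\ip{d^i}{\Psi d^j}-\ip{f^i}{f^j}$. For each agent,
\begin{equation}\label{eq:mart}
\E\ee^{\mu+(\sigma^2+\chi)/2}=\E\ee^{X+\chi/2}=1,
\end{equation}
and, for every real $\kappa$,
\begin{equation}\label{eq:chernoff}
\E\exp\bigl(\kappa\ip de-\tfrac12\kappa^2\norm d^2\bigr)\le1 .
\end{equation}
\end{lemma}
\begin{proof}
The terms of \eqref{eq:split} that involve $\nu_1,\dots,\nu_N$ contribute $\ip f\nu$ to $\ip de$. The remaining terms form a centered Gaussian vector independent of $\F_N$. Subtracting the covariance of the first part from that of $e$ gives the stated conditional law.

Next, $\mu+(\sigma^2+\chi)/2=\sum_{s}(f_s^T\nu_s-\frac12\norm{f_s}^2)$. The exponential of the $s$th summand has conditional mean one given $\F_{s-1}$. Together with $\E(\ee^X\mid\F_N)=\ee^{\mu+\sigma^2/2}$, this proves \eqref{eq:mart}. Applying \eqref{eq:mart} to the offset $\kappa d$ and dropping $\chi$ gives \eqref{eq:chernoff}.
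\end{proof}

We next introduce a model with white errors. Let $\zeta_j,\zeta_j'$ be independent standard Gaussian scalars, of which only the $\zeta_j$ are observed. A \emph{canonical team} consists of bounded measurable functions $c^i_j=c^i_j(\zeta_1,\dots,\zeta_{j-1})$, $1\le j\le n$, for some $n$. Its payoff is
\begin{equation}\label{eq:canon}
\Pi(a,b)\dfn\E\max_i\sum_{j=1}^n\bigl[2c^i_j(a\zeta_j+b\zeta'_j)-(c^i_j)^2\bigr].
\end{equation}
Let $V^{\HT}_k(\beta)$ be the supremum of $\Pi(\sqrt\beta,\sqrt{1-\beta})$ over canonical teams. Let $V_k^{\HI}(\beta)$ be the supremum under the constraint $c^1=0$.

The payoff is continuous in $(a,b)$ and, in mean square, in the team. Square-integrable teams therefore give the same suprema. We may also work in continuous time. Let $W,W'$ be independent Brownian motions of the same finite dimension, and let $c^i$ be square-integrable processes on a bounded interval, progressively measurable with respect to $W$. Then
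\begin{equation}\label{eq:cont}
\E\max_i\Bigl[2\int\ip{c^i}{a\,dW+b\,dW'}-\int\norm{c^i}^2dt\Bigr]
\end{equation}
is a limit of payoffs \eqref{eq:canon}. To see this, approximate the $c^i$ in mean square by bounded step processes that depend only on earlier grid increments of $W$. Then normalize the increments and list their coordinates one at a time.

The following theorem is proved in Appendix~\ref{app:reduction}.

\begin{theorem}\label{th:reduction}
For every $k\ge2$ and $\mathrm M\in\{\HT,\HI\}$,
\begin{equation}
\lambda V^{\mathrm M}_k(\beta)\le G^{\mathrm M}_k\le\lambda V_k^{\mathrm M}(\beta^+).
\end{equation}
In particular, $G_k^{\mathrm M}=\lambda V_k^{\mathrm M}(\beta)$ if the model has a common peak. In every model, $G_k^{\OL}=\lambda V_k^{\HT}(0)$.
\end{theorem}

The lower bound is constructive. Time is divided into long blocks, and in each block all agents use the same waveform, whose spectrum is concentrated near the peak. The canonical team prescribes the amplitudes.

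\subsection{Heterarchical Altruistic Filtering}
A team is \emph{affine} if all its estimates are affine functions of the measurements.

\begin{theorem}\label{th:HT}
For every $k\ge2$,
\begin{equation}
G_k^{\HT}\le2\lambda\log k,
\end{equation}
with equality if and only if $\beta=1$. Moreover, there is $\epsilon_k>0$, depending only on $k$, such that no affine team saves more than $\lambda(2\log k-\epsilon_k)$ at any horizon.
\end{theorem}
\begin{proof}
\emph{The bound.} Let $i^*$ be the first index that maximizes the score, and put $\Delta\dfn\log k-\E X_{i^*}$. By Jensen's inequality and \eqref{eq:mart},
\[
\E(X_{i^*}+\tfrac12\chi_{i^*})\le\log\sum_i\E\ee^{X_i+\chi_i/2}=\log k .
\]
Hence $0\le\E\chi_{i^*}\le2\Delta$, which proves the bound. The variable $U\dfn\ee^{X_{i^*}}/k$ has mean at most one, so also $\E(U-1-\log U)\le\Delta$. Consequently, along any sequence of teams,
\begin{equation}\label{eq:rigid}
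\Delta\to0\quad\Longrightarrow\quad X_{i^*}\to\log k\ \text{ and }\ \chi_{i^*}\to0\ \text{ in probability}.
\end{equation}

\emph{Sufficiency of $\beta=1$.} By Theorem~\ref{th:reduction}, it is enough to approach $2\log k$ in \eqref{eq:cont} with $a=1$ and $b=0$. Let $W$ be $k$-dimensional, let $\mathbf 1_i$ be the $i$th coordinate vector, and let $\bar p$ be a probability vector with positive entries. Starting from $X_i=0$, solve
\begin{equation}\label{eq:softmax}
dX_i=\ip{c^i}{dW}-\tfrac12\norm{c^i}^2dt,\qquad
c^i=\mathbf 1_i-p,\qquad
p_i=\frac{\bar p_i\ee^{X_i}}{\sum_j\bar p_j\ee^{X_j}} .
\end{equation}
The coefficients are bounded and Lipschitz, so a strong solution exists. Because $\sum_ip_ic^i=0$, It\^o's formula shows that the denominator in \eqref{eq:softmax} is identically one. Thus $p_i=\bar p_i\ee^{X_i}$ is a martingale in $[0,1]$.

This martingale converges and has finite quadratic variation. That variation grows at rate at least $p_i^2(1-p_i)^2$, so the limit is $0$ or $1$. Therefore $p\to\mathbf 1_i$ with probability $\bar p_i$. For uniform $\bar p$, the best score $\log(k\max_ip_i)$ lies in $[0,\log k]$ and tends to $\log k$. Bounded convergence gives $V_k^{\HT}(1)\ge2\log k$.

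\emph{Necessity of $\beta=1$.} Let $\beta<1$, so that $\beta^+<1$. For $s>0$ and $0<\delta<\frac12\log k$, consider the event
\[
\mathcal E_i\dfn\{|X_i-\log k|\le\delta,\ \chi_i\le s\}.
\]
Its part with $\sigma_i^2>s$ has probability at most $\delta/\sqrt s$, by the conditional Gaussian law. On its part with $\sigma_i^2\le s$, we have $\ip{d^i}e\ge\frac12\log k$, while \eqref{eq:energy} gives $\norm{d^i}^2\le s'\dfn2s/(1-\beta^+)$. By \eqref{eq:chernoff} with $\kappa=(\log k)/(2s')$, this part has probability at most $\exp(-(\log k)^2/(8s'))$.

Choosing first $s$ and then $\delta$ small gives $\Pr(\mathcal E_i)\le1/(2k)$ for all agents, teams and horizons. By \eqref{eq:rigid}, $\Delta$ is bounded away from zero.

\emph{Affine teams.} The Carbery--Wright inequality~\cite{CW} states that a nonzero polynomial $Y$ of degree at most two in a Gaussian vector satisfies $\Pr(|Y|\le\delta(\E Y^2)^{1/2})\le C\sqrt\delta$, with an absolute constant $C$. For an affine team, $Y=X_i-\log k$ is such a polynomial, and $\E Y\le-\log k$. Hence
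\[
\Pr(|X_{i^*}-\log k|\le\delta\log k)\le Ck\sqrt\delta .
\]
Choose $\delta=\delta(k)$ so that the right side is $1/2$. Then $\Delta\ge\E(U-1-\log U)$ is at least a positive number that depends only on $k$.
\end{proof}

\begin{remark}
In \eqref{eq:softmax}, $p_i$ is the conditional probability that agent $i$ will finish first. The $p$-weighted mean of the offsets is zero at all times, which is the dynamic counterpart of the centroid identity in~\cite{SO}. The offset of the eventual winner tends to zero, whereas those of the other agents do not.
\end{remark}

\subsection{Hierarchical Altruistic Filtering}
\begin{theorem}\label{th:HI}
Let $h_2\dfn1/\ee$, $h_3\dfn2/\ee$, and $h_k\dfn\log(k-1)$ for $k\ge4$. Then $G_k^{\HI}\le2\lambda h_k$, with equality if $\beta=1$.
\end{theorem}
\begin{proof}
The function $x\log(1/x)$ is concave and peaks at $1/\ee$. It follows that $h_k$ is the maximum of $\sum_{i\ge2}\bar p_i\log(1/\bar p_i)$ over probability vectors $\bar p\in\R^k$.

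Given a hierarchical team, let $\bar p_i=\Pr(i^*=i)$. If $\bar p_i>0$, Jensen's inequality and \eqref{eq:mart} give
\[
\E(X_i\mid i^*=i)\le\log\E(\ee^{X_i}\mid i^*=i)\le\log(1/\bar p_i).
\]
Since $X_1=0$, the upper bound follows.

For $\beta=1$, run the system \eqref{eq:softmax} with any positive $\bar p$, but let the first agent use the offset zero in place of $c^1$. The best score is $\max(0,X_2,\dots,X_k)$. It is bounded, and it tends to $\log(1/\bar p_i)$ on the event $p\to\mathbf 1_i$, $i\ge2$. Bounded convergence and optimization over $\bar p$ give $V_k^{\HI}(1)\ge2h_k$. Theorem~\ref{th:reduction} completes the proof.
\end{proof}

Thus, for $\beta=1$ and $k\ge4$, we have $G_k^{\HI}=G_{k-1}^{\HT}$. Adding the Kalman filter to three or more altruistic agents does not increase the optimal saving.

\section{The Partially Revealed Case}\label{sec:partial}
When $\beta<1$, the agents never learn their scores exactly. The next theorem quantifies the resulting loss for large teams, and it does not require a common peak. Its proof is in Appendix~\ref{app:large}.

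\subsection{Large Teams}
\begin{theorem}\label{th:large}
If $\beta<1$, then for $\mathrm M\in\{\HT,\HI\}$, as $k\to\infty$,
\begin{equation}\label{eq:large}
G_k^{\mathrm M}=\lambda\Bigl[2\log k-\log\log k-\log(4\pi)+2\gamma+\log\frac1{1-\beta}\Bigr]+o(1),
\end{equation}
where $\gamma$ is Euler's constant. Moreover,
\begin{equation}\label{eq:feedback}
\lim_{k\to\infty}\bigl(G_k^{\HT}-G_k^{\OL}\bigr)=\lambda\log\frac1{1-\beta}.
\end{equation}
\end{theorem}

Theorems~\ref{th:HT} and~\ref{th:large} give a dichotomy for all models satisfying Assumption~\ref{as}. The deficit $2\lambda\log k-G_k^{\HT}$ either vanishes for every $k$, or is positive for every $k\ge2$ and grows like $\lambda\log\log k$.

\subsection{Two Agents}
Let $W$ be a scalar Brownian motion, let $\xi$ be an independent standard Gaussian variable, and put $\psi(x,s)\dfn\E|x+\sqrt s\,\xi|$. The suprema below are over bounded stopping times of the natural filtration of $W$.

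\begin{theorem}\label{th:two}
For $0<\beta\le1$,
\begin{align}
V_2^{\HT}(\beta)&=2\beta\log\sup_\tau\E\exp\frac{\psi\bigl(\sqrt\beta\,W_\tau,(1-\beta)\tau\bigr)-\tau/4}{2\beta},\label{eq:stopHT}\\
V_2^{\HI}(\beta)&=\sup_\tau\E\bigl(2\sqrt\beta\,W_\tau+2\sqrt{(1-\beta)\tau}\,\xi-\tau\bigr)_+ .\label{eq:stopHI}
\end{align}
In a model with a common peak and $\beta>0$, these are the optimal two-agent savings divided by $\lambda$. In every model with $\beta>0$, $G_2^{\HT}>G_2^{\OL}$.
\end{theorem}
\begin{proof}
Let $a=\sqrt\beta$ and $b=\sqrt{1-\beta}$. We first record an embedding. Let $c_j(\zeta_1,\dots,\zeta_{j-1})$ be bounded and nowhere zero. Define recursively $\tau_0=0$, $\tau_j=\tau_{j-1}+c_j^2$, and $\zeta_j=(W_{\tau_j}-W_{\tau_{j-1}})/c_j$. By the strong Markov property, the $\zeta_j$ are independent and standard. Hence
\begin{equation}\label{eq:embed}
\Bigl(\sum_jc_j\zeta_j,\sum_jc_j^2\Bigr)\ \text{ has the law of }\ (W_\tau,\tau)
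\end{equation}
for a bounded stopping time $\tau$. By continuity of the payoff, the restriction $c_j\ne0$ is harmless below.

Applying \eqref{eq:embed} to the offset of the free agent gives the upper bound in \eqref{eq:stopHI}. The offset $c_t=1_{\{t\le\tau\}}$ in \eqref{eq:cont} gives the lower bound.

For a heterarchical canonical team, write the two offsets as $g_j\pm c_j/2$. Put $\tilde\zeta_j=\zeta_j-g_j/a$ and
\[
F(x,t)\dfn\frac{\psi(ax,b^2t)-t/4}{2a^2}.
\]
Using $\max(x+y,x-y)=x+|y|$ and integrating out $\zeta'$, we find
\begin{equation}\label{eq:pair}
\Pi=2a^2\E\Bigl[F\Bigl(\sum_jc_j\tilde\zeta_j,\sum_jc_j^2\Bigr)-\frac1{2a^2}\sum_jg_j^2\Bigr].
\end{equation}
Let $Z=\exp\sum_j(g_j\zeta_j/a-g_j^2/(2a^2))$. Then
\[
\Pi=2a^2\E(F+\log Z)\le2a^2\log\E(Z\ee^F).
\]
Under the probability measure with density $Z$, the $\tilde\zeta_j$ are independent and standard. The map $\zeta\mapsto\tilde\zeta$ is causally invertible, so $c_j$ is a function of $\tilde\zeta_1,\dots,\tilde\zeta_{j-1}$. Now \eqref{eq:embed} gives the upper bound in \eqref{eq:stopHT}.

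For the lower bound we use the Bou\'e--Dupuis formula~\cite{BD}. For a bounded measurable functional $\mathcal H$ of a path on a bounded interval, it states that
\[
\log\E\ee^{\mathcal H(W)}=\sup_u\E\Bigl[\mathcal H\Bigl(W+\int_0^\cdot u\,dt\Bigr)-\frac12\int u^2dt\Bigr],
\]
where $u$ ranges over square-integrable progressively measurable processes. Regard a bounded stopping time $\tau$ as a path functional, and take $\mathcal H(W)=\min(F(W_\tau,\tau),r)$ for a constant $r$. This functional is bounded, because $\psi\ge0$.

Given $u$, let $c_t$ be the indicator of $t\le\tau(W+\int_0^\cdot u\,dt)$, and let $g=-au$. The computation of \eqref{eq:pair} applies to \eqref{eq:cont}. It shows that this team's payoff is at least $2a^2$ times the expectation in the Bou\'e--Dupuis formula. Optimizing over $u$ and letting $r\to\infty$ proves \eqref{eq:stopHT}.

Finally, take $\tau=8/\pi$ in \eqref{eq:stopHT}. The exponent is not constant, so Jensen's inequality is strict, and
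\[
V_2^{\HT}(\beta)>\sqrt{2\tau/\pi}-\tau/4=2/\pi .
\]
The remaining assertions follow from Theorem~\ref{th:reduction}.
\end{proof}

\section{Cost Reduction}\label{sec:cost}
Table~\ref{tab} compares the two-agent savings. When $\beta=1$, adaptation more than doubles the heterarchical saving. An adaptive hierarchical pair then outperforms even the best open-loop heterarchical pair.

\begin{table}[h]
\centering
\caption{Long-horizon saving of two agents, divided by $\lambda$.}\label{tab}
\begin{tabular}{lcc}
\hline\hline
 & Predetermined offsets~\cite{SO} & Optimal offsets, $\beta=1$\\
\hline
Heterarchical & $2/\pi\approx0.637$ & $2\log2\approx1.386$\\
Hierarchical & $\approx0.405$ & $2/\ee\approx0.736$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{The Scalar Kalman Filter}
Let $\theta_{t+1}=\rho\theta_t+w_t$ and $z_t=\theta_t+v_t$, with independent white Gaussian noises of positive variance. Let $K$, $P$, $P_s$ and $s^2$ be the steady-state gain, filtering error variance, smoothing error variance and innovation variance.

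The error is a first-order autoregression with pole $\alpha=(1-K)\rho$. Since $s\nu_{t+1}=\rho e_t+w_t+v_{t+1}$, we have $L_j=\rho P\alpha^{j-1}/s$. Both $\Psi$ and $\Omega$ are therefore multiples of $|1-\alpha\ee^{\mathrm i\omega}|^{-2}$. The model has a common peak, with
\[
\lambda=P\,\frac{1+|\alpha|}{1-|\alpha|},\qquad \beta=\beta^+=1-\frac{P_s}P .
\]
Theorem~\ref{th:reduction} is thus exact for every $k$, and the limit \eqref{eq:feedback} equals $\lambda\log(P/P_s)$. For a random walk observed in noise of unit variance, $\lambda=2-K$ and $P/P_s=2-K$.

\subsection{Teams of Controllers}
Let each agent steer its own copy of the plant
\[
x^i_{t+1}=Ax^i_t+Bu^i_t+w_t,\qquad z^i_t=Cx^i_t+v_t .
\]
The Gaussian initial state and the white Gaussian noises are mutually independent and common to all copies, as when the $x^i$ are states relative to one target. Assume that the Kalman filter is stable and starts in steady state. Its error $\tilde x_t$ and its innovations are then the same for all agents. Controls are square-integrable and adapted to the innovations.

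Let $Q\succeq0$ and $R\succ0$, and assume that the control Riccati equation has a stabilizing solution $P\succeq0$. Put $H=R+B^TPB$, $K=H^{-1}B^TPA$ and $A_c=A-BK$. The team pays $\E\min_i\mathcal C_i$, where
\[
\mathcal C_i\dfn\sum_{t=1}^N\bigl[(x_t^i)^TQx_t^i+(u_t^i)^TRu^i_t\bigr]+(x_{N+1}^i)^TPx^i_{N+1}.
\]
In particular, only the best agent's control effort is charged. A team is hierarchical if its first agent uses the ordinary linear-quadratic-Gaussian (LQG) controller.

\begin{corollary}
Suppose that the process
\begin{equation}\label{eq:control}
e_t\dfn-H^{1/2}K\tilde x_t-H^{-1/2}B^T\sum_{j\ge0}(A_c^T)^jPw_{t+j}
\end{equation}
is nonzero. Then it satisfies Assumption~\ref{as}, and the optimal heterarchical and hierarchical savings over the LQG controller tend, as $N\to\infty$, to its $G_k^{\HT}$ and $G_k^{\HI}$. If the state is measured exactly, these limits are $2\lambda\log k$ and $2\lambda h_k$, where
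\[
\lambda=\max_\omega\bigl\lVert H^{-1/2}B^T(I-\ee^{\mathrm i\omega}A_c^T)^{-1}P\,\mathrm{Cov}(w_1)^{1/2}\bigr\rVert^2 .
\]
\end{corollary}
\begin{proof}
The process \eqref{eq:control} is jointly stationary with the innovations and has a continuous spectrum. Its value at time $t$ is independent of the innovations up to that time. Thus Assumption~\ref{as} holds.

The Riccati equation gives, along every path,
\[
\mathcal C=x_1^TPx_1+\sum_{t=1}^N\bigl[\norm{H^{1/2}(u_t+Kx_t)}^2+2w_t^TP(Ax_t+Bu_t)+w_t^TPw_t\bigr].
\]
Write $u_t=-K(x_t-\tilde x_t)+H^{-1/2}d_t$. This is a bijection between controls and offsets, and $d=0$ is the LQG controller. The offset changes $Ax_t+Bu_t$ by $\sum_{s\le t}A_c^{t-s}BH^{-1/2}d_s$. It therefore lowers $\mathcal C$ by $2\ip d{e^N}-\norm d^2$, where $e^N$ is \eqref{eq:control} with the sum restricted to $t+j\le N$.

On $[1,N]$, the difference $e-e^N$ is centered and independent of $e^N$ and the offsets. By Jensen's inequality, the saving is at most \eqref{eq:saving}. Conversely, for fixed offsets of finite duration, $\ip d{e^N}\to\ip de$ in mean. The two limits follow. With exact state measurements, $\tilde x=0$ and $w_t$ is known at time $t+1$. Hence $\beta=1$, and Theorems~\ref{th:HT} and~\ref{th:HI} apply.
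\end{proof}

\section{Conclusions}\label{sec:conclusions}
In steady-state Gaussian filtering, the long-horizon value of redundancy depends on the peak of the error spectrum and on how much of that peak is revealed afterwards. If it is fully revealed, each doubling of a heterarchical team saves exactly $2\lambda\log2$, and affine filters cannot approach the optimum. If it is partly hidden, a large team gains $\lambda\log\frac1{1-\beta}+o(1)$ over the best predetermined offsets.

Two questions are not settled here. For a fixed team in a model without a common peak, we have only upper and lower bounds. We have also not determined how long the horizon must be for the limiting savings to be approached.

\appendices
\section{Proof of Theorem~\ref{th:reduction}}\label{app:reduction}
\begin{proof}
\emph{Upper bound.} Fix a team with horizon $N$, and let $a=\sqrt{\beta^+}=\norm T$. Write $\Gram(d)$ for the $k\times k$ matrix with entries $\ip{d^i}{d^j}$, and similarly for $f$. If $a=0$, then $f=0$ and we read $f/a$ as zero. The matrix
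\[
D\dfn\Gram(d)-\Gram(f/a)
\]
is positive semidefinite and $\F_N$-measurable.

We build a square-integrable canonical team with $mN+k$ steps. Identify $\zeta_1,\dots,\zeta_{mN}$ with the coordinates of $\nu_1,\dots,\nu_N$. In these steps, agent $i$ uses the corresponding coordinates of $f^i/a$. This is admissible because $f^i_s$ is $\F_{s-1}$-measurable. In the last $k$ steps, agent $i$ uses the $i$th row of $D^{1/2}$. Then $\Gram(c)=\Gram(d)$, and $d^1=0$ implies $c^1=0$.

Given $\F_N$, the canonical scores
\[
\sum_j\bigl[c^i_j\bigl(a\zeta_j+\sqrt{1-a^2}\,\zeta_j'\bigr)-\tfrac12(c^i_j)^2\bigr]
\]
are jointly Gaussian, with means $\mu_i$ and covariance matrix
\[
a^2D+(1-a^2)\Gram(d)=\Gram(d)-\Gram(f).
\]
Since $\Psi\preceq I$, this dominates the covariance in Lemma~\ref{lem:basic}. Conditionally, the canonical scores are therefore distributed as the original scores plus an independent centered Gaussian vector. The maximum is convex, so the canonical payoff is at least the original saving.

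\emph{Lower bound.} Fix a canonical team with $n$ steps, and a unit sequence $q$ supported on a finite set of positive times. Put $a_q^2=\ip q{\Omega q}$ and $b_q^2=\ip q{Sq}$. For a large integer $\ell$, let $q^{(j)}$ be $q$ delayed by $(j-1)\ell$. It is supported in the block $\mathcal B_j\dfn((j-1)\ell,j\ell]$.

Let $\zeta_j$ be the inner product of $\nu$ with the normalized restriction of $Tq^{(j)}$ to $\mathcal B_j$. If this restriction vanishes, use the first coordinate of $\nu_{j\ell}$. The $\zeta_j$ are independent and standard, and $\zeta_j$ is known at the end of $\mathcal B_j$. Hence
\[
d^i\dfn\sum_{j=1}^nc^i_j(\zeta_1,\dots,\zeta_{j-1})\,q^{(j)}
\]
defines a team, which is hierarchical if $c^1=0$. Its saving is
\[
\E\max_i\sum_j\Bigl[2c_j^i\bigl(\ip{Tq^{(j)}}\nu+\ip{q^{(j)}}\eta\bigr)-(c^i_j)^2\Bigr].
\]

Let $\ell\to\infty$. The sequence $Tq$ is supported on positive times and has norm $a_q$, so $\ip{Tq^{(j)}}\nu-a_q\zeta_j\to0$ in mean square. The vector $(\ip{q^{(j)}}\eta)_{j\le n}$ is Gaussian and independent of $\nu$. Its covariance $C_\ell$ tends to $b_q^2I$, because $Sq$ is square-summable. Replacing this vector by $C_\ell^{1/2}\zeta'$ does not change the saving. The $c^i_j$ are bounded, so the saving tends to $\Pi(a_q,b_q)$.

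By Definition~\ref{def:beta}, truncation and shift invariance, $q$ can be chosen with $(a_q^2,b_q^2)$ arbitrarily close to $(\beta,1-\beta)$. Continuity of $\Pi$ gives the lower bound.

\emph{Open-loop teams.} Replace $\nu$ by a white noise independent of $e$. The new model satisfies Assumption~\ref{as}, with the same $\lambda$ and with $\beta=\beta^+=0$. Conditioning on that noise shows that its teams are mixtures of open-loop teams. Its optimal saving is thus $G^{\OL}_k$, and the bounds just proved give $G_k^{\OL}=V_k^{\HT}(0)$.
\end{proof}

\section{Proof of Theorem~\ref{th:large}}\label{app:large}
Let $a^2=\beta$, $b^2=1-\beta>0$, and
\[
x_k\dfn\log k-\tfrac12\log(4\pi b^2\log k).
\]
We must show that the optimal expected best score is $x_k+\gamma+o(1)$. The proof has three stages:
\begin{enumerate}
\item We bound the tail of a single score, uniformly over offsets and horizons.
\item We show that no dependence among the agents improves on the resulting Gumbel law.
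\item We construct independent agents that attain this law.
\end{enumerate}

Let $\varphi_\sigma$ be the centered Gaussian density with standard deviation $\sigma$, and let $\Phi$ be the standard Gaussian distribution function. For $X\sim\mathcal N(\mu,\sigma^2)$ with $\sigma>0$, completing the square gives
\begin{equation}\label{eq:tilt}
\Pr(X>x)=\ee^{\mu+\sigma^2/2}\int_x^\infty\ee^{-y}\varphi_\sigma(y-\mu-\sigma^2)\,dy .
\end{equation}

\begin{lemma}\label{lem:tail}
Let $p(x)\dfn\Pr(X>x\mid\F_N)$ for the score $X$ of one agent. Uniformly over offsets and horizons, as $x\to\infty$,
\begin{equation}\label{eq:tail}
\E p(x)\le(1+o(1))\frac{\ee^{-x}}{\sqrt{4\pi b^2x}} .
\end{equation}
There is also $c>0$, depending only on the model, such that for each fixed $\delta\in(0,\frac12)$, with the same uniformity,
\begin{equation}\label{eq:nobig}
\Pr(p(x)>\delta)=O(\ee^{-(1+c)x}).
\end{equation}
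\end{lemma}
\begin{proof}
Fix $0<\epsilon<b^2$. By Definition~\ref{def:beta}, there is $C_\epsilon\ge1$ such that every unit $q$ with $\ip q{(I-\Psi)q}\le1/C_\epsilon$ has $\ip q{Sq}\ge b^2-\epsilon$. Hence $S+C_\epsilon(I-\Psi)\succeq(b^2-\epsilon)I$, and \eqref{eq:energy} gives
\begin{equation}\label{eq:op}
\sigma^2+C_\epsilon\chi\ge(b^2-\epsilon)\norm d^2 .
\end{equation}

Let $\mathcal A\in\F_N$ be the event $\norm d^2\le2(1-\epsilon)x$. On $\mathcal A\cap\{X>x\}$, the exponent in \eqref{eq:chernoff} with $\kappa=1+\epsilon$ is
\[
\kappa X-\tfrac12\kappa(\kappa-1)\norm d^2\ge(1+\epsilon)(1-\epsilon+\epsilon^2)x=(1+\epsilon^3)x .
\]
Therefore
\begin{equation}\label{eq:small}
\E[p(x)1_{\mathcal A}]\le\ee^{-(1+\epsilon^3)x}.
\end{equation}

Outside $\mathcal A$, \eqref{eq:op} gives $\sigma^2+C_\epsilon\chi\ge s\dfn2(1-\epsilon)(b^2-\epsilon)x$. Let $M\dfn\ee^{\mu+(\sigma^2+\chi)/2}$, which has mean one by \eqref{eq:mart}. By \eqref{eq:tilt},
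\[
p(x)\le M\ee^{-x}\cdot\ee^{-\chi/2}\min\bigl\{1,(2\pi\sigma^2)^{-1/2}\bigr\}.
\]
This also holds for $\sigma=0$, with the minimum read as one. Outside $\mathcal A$, either $\chi\ge\sqrt s$ or $\sigma^2\ge s-C_\epsilon\sqrt s$. In both cases the factor after the dot is at most $(1+o(1))(2\pi s)^{-1/2}$. Take expectations and add \eqref{eq:small}. Since $\epsilon$ is arbitrary, \eqref{eq:tail} follows.

If $p(x)>\delta$, then $\mu\ge x-t\sigma$, where $t=\Phi^{-1}(1-\delta)$. Using $t\sigma\le t^2+\sigma^2/4$, we obtain, outside $\mathcal A$,
\[
\log M\ge x-t^2+\frac{\sigma^2+\chi}4\ge x-t^2+\frac s{4C_\epsilon}.
\]
Markov's inequality and \eqref{eq:small} now give
\[
\Pr(p(x)>\delta)\le\ee^{t^2-x-s/(4C_\epsilon)}+\delta^{-1}\ee^{-(1+\epsilon^3)x}.
\]
With $\epsilon=b^2/2$, this is \eqref{eq:nobig}.
\end{proof}

The second stage uses a product inequality of Milman, Nakamura and Tsuji, in the form stated and proved in~\cite[Lemma~4.1]{Mulgund}. Let $Z_1,\dots,Z_k$ be jointly Gaussian standard variables with any correlation matrix, possibly singular. Let $g_i\ge0$ be bounded log-concave functions with $\E g_i(Z_i)>0$ and $\E Z_ig_i(Z_i)=0$. Then
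\begin{equation}\label{eq:product}
\E\prod_ig_i(Z_i)\ge\prod_i\E g_i(Z_i).
\end{equation}
The proof of the next lemma is Mulgund's tilting argument~\cite[Section~5]{Mulgund}, applied to unequal thresholds.

\begin{lemma}\label{lem:poisson}
For every $\epsilon>0$ there is $\delta\in(0,\frac12)$ with the following property. If $Y_1,\dots,Y_k$ are jointly Gaussian and $p_i\dfn\Pr(Y_i>x)\le\delta$ for all $i$, then
\[
\Pr\bigl(\max_iY_i\le x\bigr)\ge\exp\Bigl(-(1+\epsilon)\sum_ip_i\Bigr).
\]
\end{lemma}
\begin{proof}
Discard the constant $Y_i$, which have $p_i=0$. The event then has the form $\{Z_i\le t_i\text{ for all }i\}$, where $t_i>0$, $Z_i=\ip{u_i}\xi$, the $u_i$ are unit vectors, and $\xi$ is a standard Gaussian vector.

Let $r(s)=\varphi_1(s)/\Phi(s)$. By~\cite[Lemma~5.2 and Proposition~5.3]{Mulgund}, the map $s\mapsto t=s+r(s)$ is an increasing bijection from $\R$ onto $(0,\infty)$, and
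\[
\Lambda(t)\dfn\log\Phi(s)+\tfrac12r(s)^2
\]
is an increasing bijection from $(0,\infty)$ onto $(-\infty,0)$ with $\Lambda'(t)=r(s)$. Moreover, the function $g_t(z)\dfn\ee^{\Lambda'(t)z}1_{\{z\le t\}}$ has Gaussian integral $\ee^{\Lambda(t)}$ and Gaussian first moment zero.

Consider
\[
\mathcal J(v)\dfn\sum_i\Lambda(t_i+\ip{u_i}v)-\tfrac12\norm v^2
\]
on the open set where all arguments of $\Lambda$ are positive. This set contains the origin, and $\mathcal J\to-\infty$ at its boundary and at infinity. Thus $\mathcal J$ has a maximizer $v$. With $t_i'=t_i+\ip{u_i}v$, it satisfies $v=\sum_i\Lambda'(t_i')u_i$. Shifting $\xi$ by $v$ and using \eqref{eq:product} gives
\[
\Pr(Z_i\le t_i\text{ for all }i)=\ee^{-\norm v^2/2}\E\prod_ig_{t_i'}(Z_i)\ge\ee^{\mathcal J(v)}\ge\ee^{\mathcal J(0)}=\exp\sum_i\Lambda(t_i).
\]
As $t\to\infty$, we have $s\,r(s)\to0$, and hence $1-\Phi(s)\sim1-\Phi(t)$. So $\Lambda(t)\ge\log\Phi(s)=-(1+o(1))(1-\Phi(t))$, which proves the lemma.
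\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
\emph{Upper bound.} For each $k$, take an arbitrary team with an arbitrary horizon, and let $\Xi_k\dfn\max_iX_i-x_k$. Fix $u\in\R$ and $\epsilon>0$, take $\delta$ from Lemma~\ref{lem:poisson}, and put $p_i=\Pr(X_i>x_k+u\mid\F_N)$. Since $k\ee^{-x_k}=\sqrt{4\pi b^2\log k}$ and $x_k\sim\log k$, Lemma~\ref{lem:tail} gives
\[
\sum_i\E p_i\le\ee^{-u}+o(1),\qquad\Pr\bigl(\max_ip_i>\delta\bigr)\to0 .
\]
Apply Lemma~\ref{lem:poisson} conditionally on $\F_N$, and then Jensen's inequality:
\[
\Pr(\Xi_k\le u)\ge\E\exp\Bigl(-(1+\epsilon)\sum_ip_i\Bigr)-o(1)\ge\exp\bigl(-(1+\epsilon)\ee^{-u}\bigr)-o(1).
\]
Thus $\limsup_k\Pr(\Xi_k>u)\le\Pr(\Xi>u)$, where $\Xi$ has the Gumbel distribution function $\exp(-\ee^{-u})$ and mean $\gamma$.

For large $k$, the union bound and \eqref{eq:tail} give $\Pr(\Xi_k>u)\le2\ee^{-u}$ for all $u\ge0$. The reverse Fatou lemma therefore yields, for each $u_0>0$,
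\[
\limsup_k\E\Xi_k\le-u_0+\int_{-u_0}^\infty\Pr(\Xi>u)\,du=\E\max(\Xi,-u_0).
\]
Letting $u_0\to\infty$ gives $G_k^{\HT}\le2(x_k+\gamma)+o(1)$.

\emph{Lower bound.} By Theorem~\ref{th:reduction}, it is enough to construct a hierarchical team for \eqref{eq:cont}. The first agent has offset zero. Each of the other $k-1$ agents is given its own coordinate of the Brownian motion, denoted again by $W$. It uses the offset one in that coordinate until time
\[
\tau\dfn\min\Bigl(4x_k,\ \inf\bigl\{t:\ aW_t+(b^2-\tfrac12)t=x_k\bigr\}\Bigr),
\]
and zero afterwards. These $k-1$ scores are independent and identically distributed. Given $W$, such a score $X$ is Gaussian with $\mu=aW_\tau-\tau/2$ and $\sigma^2=b^2\tau$. Thus
\[
\ee^{\mu+\sigma^2/2}=\ee^{aW_\tau-a^2\tau/2},\qquad\mu+\sigma^2=aW_\tau+(b^2-\tfrac12)\tau .
\]

Let $\mathbb Q$ be the measure under which $\tilde W_t=W_t-at$ is a Brownian motion on $[0,4x_k]$. The process that defines $\tau$ equals $a\tilde W_t+t/2$. By the law of large numbers, $\tau/(2x_k)\to1$ in $\mathbb Q$-probability. In particular, the event $\mathcal E\dfn\{x_k\le\tau<4x_k\}$ has $\mathbb Q$-probability tending to one, and $\mu+\sigma^2=x_k$ on it. By \eqref{eq:tilt} and Girsanov's theorem,
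\begin{equation}\label{eq:lower}
\Pr(X>x_k+u)\ge\ee^{-x_k}\,\mathbb E_{\mathbb Q}\Bigl[1_{\mathcal E}\int_u^\infty\ee^{-y}\varphi_{b\sqrt\tau}(y)\,dy\Bigr].
\end{equation}

For fixed $u$, the integral multiplied by $\sqrt{4\pi b^2x_k}$ tends to $\ee^{-u}$ in $\mathbb Q$-probability. Hence $\liminf_k(k-1)\Pr(X>x_k+u)\ge\ee^{-u}$. By independence,
\begin{equation}\label{eq:gumbel}
\limsup_k\Pr(\Xi_k\le u)\le\exp(-\ee^{-u}).
\end{equation}

It remains to control the lower tail. For large $k$ and $-\sqrt{x_k}\le u\le0$, restrict the integral in \eqref{eq:lower} to $[u,u+1]$. On $\mathcal E$, the density there is at least $(8\pi b^2x_k)^{-1/2}\ee^{-1/(2b^2)}$. It follows that
\begin{equation}\label{eq:dom}
\Pr(\Xi_k\le u)\le\exp(-c_b\ee^{-u}),
\end{equation}
where $c_b>0$ depends only on $b$. The first agent ensures that $\Xi_k\ge-x_k$, so
\[
\E\Xi_k\ge\int_0^\infty\Pr(\Xi_k>u)\,du-\int_{-\sqrt{x_k}}^0\Pr(\Xi_k\le u)\,du-x_k\exp\bigl(-c_b\ee^{\sqrt{x_k}}\bigr).
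\]
Apply Fatou's lemma to the first integral, and its reverse form, with the bound \eqref{eq:dom}, to the second. By \eqref{eq:gumbel}, $\liminf_k\E\Xi_k\ge\gamma$. Therefore $G_k^{\HT}\ge G_k^{\HI}\ge2(x_k+\gamma)-o(1)$, which proves \eqref{eq:large}.

Finally, by the last step of Appendix~\ref{app:reduction}, $G_k^{\OL}$ is the heterarchical saving in a model with the same $\lambda$ and with $\beta=0$. Subtracting the two instances of \eqref{eq:large} gives \eqref{eq:feedback}.
\end{proof}

\end{document}
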